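# Overexposure on Unweighted Cluster Graphs: A Short Hardness Proof for Exactly k Seeds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A marketing cascade gains from every person who likes the product and loses from every critic it reaches. Irfan, Hancock, and Friel showed that choosing exactly $k$ seeds optimally is NP-hard even on unweighted cluster graphs. Their proof combines a degree-counting identity with the hardness of finding cliques in regular graphs. We prove the same theorem in a few lines from the ordinary clique problem, without changing the input graph or counting degrees. The only idea is the standard one of passing to the complement of the chosen set. We also examine budgets of *at most* $k$ seeds, with unit edge weights and a common node weight $w$. That problem is solvable in polynomial time for $w=1$ and is NP-hard for every fixed integer $w\ge 2$.

## KEYWORDS

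Social Networks; Overexposure; Cluster Graphs; NP-Hardness; Clique

## 1 INTRODUCTION

A café hands out free samples. The people who enjoy them tell their friends, and sooner or later the word reaches someone who dislikes the coffee and says so in public. The owner therefore cares about whom the campaign misses as well as whom it reaches. *Is the difficulty of planning such a campaign easier to see if we look at the people it misses?*

Abebe, Adamic, and Kleinberg (**AAK**) [1] introduced the model that we use. They solved the unbudgeted problem by network flow. They also proved that under a budget it is NP-complete to decide whether a positive payoff is possible. Their reduction starts from the clique problem on regular graphs and tunes the reward per accepting node to the instance.

Irfan, Hancock, and Friel (**IHF**) [7] introduced the cluster graphs defined below. Their main hardness result [7, Theorem 3.3] says that selecting the best $k$ nodes is NP-hard even when all weights are 1. They too start from cliques in regular graphs, and they make the seed set play the role of the clique. This requires an identity relating degrees, incident edges, and induced edges. It also relies on a separate reduction, taken as known, that makes clique instances regular. We need neither step.

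The underlying graph problem asks for $k$ nodes that touch the fewest edges, and its hardness predates the work on overexposure [5, 6]. Exchanging a set of $k$ nodes for the other $n-k$ is a standard device for such problems, used for example in Cai's study of parametric duals [2]. We claim no credit for that device. Section 3.2 says more about this literature.

**Our Contributions.** We prove the IHF theorem in full, assuming only the NP-completeness of the ordinary clique problem (Theorem 3.1). The reduction keeps the graph and performs one subtraction. The IHF theorem concerns exactly $k$ seeds, whereas their general model allows at most $k$. Two supplementary results, which the main proof does not use, treat the latter convention for unit edge weights. The problem is easy when all node weights are 1 (Theorem 3.2), and NP-hard when they all equal a fixed integer $w\ge2$ (Theorem 3.3).

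## 2 MODELING OVEREXPOSURE

In the AAK model, a product has an appeal $\phi$, and each node $i$ of an undirected network has a criticality $\theta_i$. The node is *accepting* if $\theta_i\le\phi$ and *rejecting* otherwise. A cascade begins at a set of accepting seed nodes. Each accepting node that it reaches informs all of its neighbors, while rejecting nodes inform nobody. The *payoff* is the number of accepting nodes reached minus the number of rejecting nodes reached.

**Example.** Take five accepting nodes $1,\dots,5$. Place one rejecting node between each of the pairs $12$, $13$, $23$, $34$, and $45$, and suppose we must seed exactly two accepting nodes. Seeding $\{4,5\}$ avoids the three rejecting nodes on the triangle $123$ and earns $2-2=0$. Every other pair avoids at most two rejecting nodes and earns at most $-1$.

**Hardness Insight.** In the example, the best seed set reveals the triangle by leaving it out. A clique placed *inside* the seed set still pays for the edges that leave it, which is why the proofs in [1, 7] need equal degrees. The saving from an *unseeded* set depends only on the edges within that set, so degrees play no role.

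## 3 ALGORITHMS AND HARDNESS RESULTS

We use one external result, Karp's theorem [8] that the following problem is NP-complete.

> CLIQUE: Given a simple graph on $n$ nodes and an integer $q$ with $1\le q\le n$, decide whether the graph has $q$ pairwise adjacent nodes.

### 3.1 Cluster Graph Formulation

We recall the definitions from [7]. A *cluster* is a connected component of the subnetwork of accepting nodes. Each rejecting node is assumed to border at most two clusters. The *cluster graph* $H=(V,E)$ has one node per cluster, and two clusters are joined when some rejecting node borders both.

The weight $w_e$ of an edge counts these shared rejecting nodes. The weight $w_i$ of a node is the size of its cluster, less the number of rejecting nodes that border only that cluster. Seeding $S\subseteq V$ yields

$$\pi(S)=\sum_{i\in S}w_i-\sum_{e\in E:\ e\cap S\ne\emptyset}w_e .$$

The cluster graph is *unweighted* if all weights are 1. We write $n=|V|$ and $m=|E|$, and we let $\#induced(T)$ be the number of edges with both endpoints in $T$.

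Every simple graph is the unweighted cluster graph of a network: make its nodes accepting and subdivide each edge with a rejecting node, as in [1]. To give every node a positive integer weight $w$, attach $w-1$ accepting leaves to each original node.

### 3.2 Unweighted Cluster Graphs: Hardness

**Theorem 3.1** ([7, Theorem 3.3]). *Given an unweighted cluster graph and an integer $k$, finding a set that maximizes $\pi$ among all sets of exactly $k$ nodes is NP-hard.*

*Proof.* Given a CLIQUE instance $(H,q)$, take $H$ itself as the cluster graph and set $k=n-q$. A seed set $S$ of size $k$ pays for all edges except those lying within the $q$ unseeded nodes, so

$$\pi(S)=k-m+\#induced(V\setminus S).$$

Hence an optimal $S$ leaves out a set of $q$ nodes that induces as many edges as possible. This set is a clique if and only if $H$ has a $q$-clique, so checking it decides the instance. □

Because the graph is unchanged, the proof applies to every graph class on which CLIQUE is NP-hard. This includes the regular graphs used by IHF.

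**Related Graph Theory Problems.** Guo, Niedermeier, and Wernicke [6] show that choosing $k$ nodes to touch the fewest edges is W[1]-hard with parameter $k$. Koana et al. [9] prove such results for restricted graph classes by attaching auxiliary nodes to the input graph. These reductions, like that of IHF, keep the budget small. Ours does not, so it gives no parameterized hardness in $k$, and the IHF theorem asserts none.

Goldschmidt and Hochbaum [5] study the companion problem of finding a heaviest node set that touches at most a given number of edges, and they prove it NP-hard. We know their result through Gandhi and Kortsarz [4] and have not examined its proof. An argument as short as the one above may appear there or be folklore. We therefore claim a simplification of the overexposure proof, but not priority for the graph-theoretic observation.

### 3.3 Unweighted Cluster Graphs: At Most k Seeds

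IHF state and prove their theorem for sets of size $k$. Unless P = NP, this restriction cannot be relaxed to "at most $k$."

**Theorem 3.2.** *On unweighted cluster graphs, a set that maximizes $\pi(S)$ subject to $|S|\le k$ can be found in polynomial time.*

*Proof.* Split a seed set $S$ into the node sets $C$ of the connected components of $H[S]$. No edge touches two of them, so $\pi(S)=\sum_C\pi(C)$.

Each $C$ contains at least $|C|-1$ edges, so $\pi(C)\le1$. Equality holds exactly when $C$ induces a tree and no edge leaves $C$, that is, when $C$ is a tree component of $H$ (possibly a single node). Every other $C$ has $\pi(C)\le0$ and can be dropped from $S$ without loss.

The task is thus to select as many tree components of $H$ as possible with total size at most $k$. Taking them from smallest to largest, while the budget lasts, is optimal. □

### 3.4 Uniformly Weighted Cluster Graphs: At Most k Seeds

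Hardness returns as soon as each cluster has two members. We again look at the unseeded nodes, this time in an incidence graph. That construction is the classical route to the hardness of dense subgraphs in bipartite graphs, a result of Corneil and Perl [3]. Laekhanukit, Manurangsi, and Trabelsi [10] also use it under a lower bound on the size of the set.

**Theorem 3.3.** *Fix an integer $w\ge2$. Maximizing $\pi(S)$ subject to $|S|\le k$ is NP-hard on bipartite cluster graphs with all node weights $w$ and all edge weights 1.*

*Proof.* Let $(J,q)$ be a CLIQUE instance with $J=(U,F)$. We may assume $q\ge4$ and $|F|\ge\binom q2$, since all other instances can be decided in polynomial time. Let $H$ have node set $V=U\cup F$, with each $f\in F$ joined to its two endpoints in $U$. Set $t=q+\binom q2$ and $k=n-t\ge0$, where $n=|V|$.

A seed set is feasible exactly when its complement $T$ satisfies $|T|\ge t$. Its payoff is $wn-m-c(T)$, where

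$$c(T)=w|T|-\#induced(T).$$

Let $a=|T\cap U|$ and $b=|T\cap F|$, and let $d$ count the edges of $H$ between $T\cap F$ and $U\setminus T$. Then $\#induced(T)=2b-d$, so

$$c(T)=(w-2)|T|+2a+d.$$

It suffices to show that $J$ has a $q$-clique if and only if some $T$ with $|T|\ge t$ has $c(T)\le(w-2)t+2q$.

Given a $q$-clique, let $T$ consist of its nodes and edges. Then $|T|=t$, $a=q$, and $d=0$, as required.

Conversely, any such $T$ has $2a+d\le2q$, because $w\ge2$ and $|T|\ge t$. Each member of $T\cap F$ either has both endpoints in $T\cap U$ or contributes to $d$. Hence $b\le\binom a2+d$, and

$$q+\binom q2\le a+b\le a+\binom a2+2(q-a).$$

This rearranges to $(q-a)(q+a-3)\le0$. Since $q\ge4$, we get $a\ge q$, and then $2a+d\le 2q$ forces $a=q$ and $d=0$. The $q$ nodes of $T\cap U$ therefore span at least $b\ge t-q=\binom q2$ edges of $J$, so they form a clique. □

## 4 CONCLUSION

On an unweighted cluster graph, choosing exactly $k$ seeds optimally is the same as leaving out a densest set of $n-k$ nodes. The IHF hardness theorem follows at once from the ordinary clique problem. With at most $k$ seeds, unit edge weights, and a common positive integer node weight, hardness begins at weight 2. A natural next step is to study mixtures of node weights, for instance when only a few clusters have more than one member.
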